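# Causal Discovery from Sparse Mechanism Shifts at the Limit of Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data from many environments can reveal causal structure if only a few causal mechanisms differ between any two of them. The Mechanism Shift Score (MSS) of Perry, von Kügelgen and Schölkopf counts changing conditionals, and it identifies the causal graph when an oracle reports every change. In practice, the oracle is a test of limited power. We ask what the score learns when the number of environments grows and the power does not. We answer this in a Gaussian model which is exact for shifted intercepts and arises as the local limit of standard parametric models. With one-parameter mechanisms and sparse, weak shifts, counting rejections at any level below $2\Phi(-\sqrt3)\approx0.083$ ranks the true graph *last* in its equivalence class. Summing $p$-values instead recovers the true graph for shifts of any size and shape, provided each mechanism differs between two environments with probability at most $1/3$. No additive score tolerates more. With several parameters per mechanism, every additive score can fail, however sparse the shifts. Finally, a tuning-free nearest-neighbor aggregation of the same $p$-values is consistent in all of these cases.

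## 1 Introduction

Observations from a single distribution generally determine a causal graph only up to Markov equivalence. Distribution shifts can resolve this ambiguity. According to the *sparse mechanism shift hypothesis* [18], a shift alters few factors of the causal factorization, whereas it may alter many factors of a non-causal one. Perry et al. [17] turn this into the *Mechanism Shift Score* (MSS), the number of changing conditionals summed over all pairs of environments. They prove that the true graph becomes its unique minimizer as environments accumulate.

That guarantee concerns an oracle. The two estimators proposed in [17] run an invariance test for each conditional and each pair of environments. The *hard* score counts rejections, and the *soft* score adds up $1-p$. When data come from many small hospitals, schools or laboratory batches, further environments do not make any single test more powerful. **Do many weak comparisons add up to the oracle's answer?**

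There is a reason for doubt. A wrong graph spreads a shift over more conditionals, but it does not increase the total signal, so each conditional receives a smaller share. The oracle penalizes the spreading. A test may reward it, by missing the pieces.

**Overview and contributions.** We formalize the setting (§2), discuss related work (§3), and then determine which effect prevails.

- We show that at conventional levels the hard score can rank the true graph last, and we find the critical level $2\Phi(-\sqrt3)$ (Thm. 4.2).
- We prove that the soft score is consistent for one-parameter mechanisms with shift probabilities at most $1/3$, and that this range is the largest possible for any additive score (Thm. 5.2). The proof rests on a sharp Khinchin-type inequality (Lemma 5.1).
- We prove that no additive score is always consistent in the full bivariate Gaussian model, at any level of sparsity (Thm. 5.3).
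- We introduce the *Nearest Environment Score*, which uses the same $p$-values and is consistent under the assumptions made for the oracle (Cor. 6.2).

## 2 Problem setting and notation

As in [17], the Markov equivalence class $\mathcal G$ of the true DAG $G^*$ on $X_1,\dots,X_d$ is given. We assume $|\mathcal G|\ge2$. We write $\mathrm{PA}_j^G$ for the parents of $X_j$ in $G$, $\phi$ and $\Phi$ for the standard normal density and distribution function, and $F_k$ for the $\chi^2_k$ distribution function.

**Tests of limited power.** We study the following model.

**Definition 2.1 (Local shift model).** Let $H$ be a finite-dimensional Euclidean space. Each $G\in\mathcal G$ comes with an orthogonal decomposition $H=H_1^G\oplus\dots\oplus H_d^G$, with projections $\Pi_j^G$ and dimensions $k_j^G\ge1$. Environment $e\in\{1,\dots,n\}$ has a shift $h^e\in H$ and yields the observation $Y^e=h^e+\xi^e$. The $\xi^e$ are standard normal, and independent of each other and of the shifts. The vector $\Pi_j^Gh^e$ parametrizes $P^e(X_j\mid\mathrm{PA}_j^G)$. Invariance of this conditional is tested with
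$$T_j^{ee'}(G)=\tfrac12\|\Pi_j^G(Y^e-Y^{e'})\|^2,\qquad p_j^{ee'}(G)=1-F_{k_j^G}\big(T_j^{ee'}(G)\big).$$

We omit the superscript when $G=G^*$. The model is *scalar* if all $k_j^G=1$. In that case we use the $H_j$ as coordinate axes, and $H_j^G$ is spanned by the $j$th row of an orthogonal matrix $O^G$. There are two main instances.

*Shifted intercepts.* Suppose environment $e$ has $m$ observations from $\mathcal N(\nu^e,\Sigma)$, with mean $\bar X^e$, where $\Sigma$ is known and Markov to $G^*$. Let row $j$ of $W_G$ compute the standardized residual of $X_j$ on $\mathrm{PA}_j^G$, so that $W_G\Sigma W_G^\top=I$. Put $Y^e=\sqrt m\,W_{G^*}\bar X^e$ and $O^G=W_GW_{G^*}^{-1}$. The scalar model then holds exactly for every $m$, and the tests are two-sample $z$-tests. For $X_1\to X_2$ with correlation $\sin\theta$, the matrix of the reversed graph is the rotation by $\theta$.

*Fully varying mechanisms.* In a Gaussian or multinomial DAG model, let all parameters shift by bounded multiples of $m^{-1/2}$. Take $H$ to be the span of the score functions at the baseline, with the Fisher inner product, and $H_j^G$ the span of the scores of the $j$th conditional. By the central limit theorem and the delta method, the two-sample Wald statistics converge jointly to those of Defn. 2.1 as $m\to\infty$ [20].

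**Independent and sparse shifts.** Put
$$D=(h^1-h^2)/\sqrt2,\qquad D_j=\Pi_jD,\qquad \rho_j^G=\Pr[\Pi_j^GD\ne0].$$
Thus $\rho_j$ is the probability that mechanism $j$ differs between two environments, as in [17].

**Assumption 2.2 (Independent shifts).** The $h^e$ are i.i.d. copies of a vector $h$ with $\mathbb E\|h\|^2<\infty$, and $\Pi_1h,\dots,\Pi_dh$ are independent.

**Assumption 2.3 (Sparse and faithful shifts).** We have $0<\rho_j<1$ for all $j$. For each $G\ne G^*$, we have $\rho_j^G\ge\rho_j$ for all $j$, with strict inequality for some $j$.

The second part of Asm. 2.3 is what Perry et al. derive from faithfulness [17, Prop. 5.1 and Lemma 5.2]. It makes the oracle MSS consistent, since that score divided by $\binom n2$ tends to $\sum_j\rho_j^G$. In a scalar model, it implies that $O^G$ is not a signed permutation matrix for $G\ne G^*$. Both assumptions hold throughout, including in all counterexamples.

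**Additive scores.** Both estimators of [17] belong to the following class.

**Definition 2.4 (Additive score).** Given measurable functions $\psi_k$ with $|\psi_k(t)|\le C(1+t)$, let
$$S(G)=\sum_{j=1}^d\sum_{e<e'}\psi_{k_j^G}\big(T_j^{ee'}(G)\big).$$

The summand is $\mathbb I[p<\alpha]$ for the hard score at level $\alpha\in(0,1)$, and $1-p$ for the soft score. Fisher's $-\log p$ is also allowed. Orthogonality gives
$$\sum_jT_j^{ee'}(G)=\tfrac12\|Y^e-Y^{e'}\|^2\quad\text{for every }G. \tag{2.1}$$
Hence, if $\psi_k(t)=at+b_k$ almost everywhere for all dimensions $k$ that occur, the ranking ignores the data. We call such scores *trivial*.

Let $f_k(\lambda)=\mathbb E\,\psi_k(\chi_k^2(\lambda))$, where $\lambda$ is the noncentrality. By the law of large numbers for U-statistics, almost surely
$$\binom n2^{-1}S(G)\longrightarrow R(G):=\sum_j\mathbb E f_{k_j^G}\big(\|\Pi_j^GD\|^2\big). \tag{2.2}$$
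A score is *consistent* if $G^*$ is its unique minimizer with probability tending to one as $n\to\infty$. It is *reversed* if $G^*$ is its unique maximizer with probability tending to one.

## 3 Related work on scoring mechanism changes

Ghassami et al. [6] count changing parameters in linear models, and Perry et al. [17] extend the count to general conditionals. The latter support the soft score by simulations and an informal argument. Subsequent work uses description length [14], or mutual information between patterns of change [15, 16]. Garg et al. [5] note that weak shifts destabilize sparse recovery and exclude them through a prior. We know of no earlier consistency or inconsistency theorem for the MSS at fixed power.

Independence of changes is an established alternative to counting them [6, 12], and Guo et al. [7] show that it can identify the graph from two observations per environment. We therefore do not claim identifiability from small environments as new. Our question is which ways of aggregating pairwise invariance tests achieve it.

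Several ideas come from other fields. Hedges and Olkin [10] showed that counting significant studies in a meta-analysis can get worse as studies accumulate, and adding $p$-values goes back to Edgington [3]. Equation (2.2) makes $R$ a contrast function for independent component analysis (ICA), applied to the shifts. The roles of kurtosis and entropy in ICA are classical [1, 2], as is its use for causal discovery [19]. The conditioning argument for Gaussian mixtures is standard [4]. Lemma 5.1 uses Haagerup's Fourier method [8], as adapted by Havrilla and Tkocz [9] to variables with an atom at zero; our addition is the monotonicity in Lemma A.2. Section 6 builds on the Kozachenko–Leonenko entropy estimator [13].

## 4 Counting rejections can reverse the causal order

Throughout this section the model is scalar and $c=\Phi^{-1}(1-\alpha/2)$. The power of a test against a standardized shift $x$ is
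$$\beta(x)=\Phi(x-c)+\Phi(-x-c).$$
By *two-point shifts of size $x$* we mean that each coordinate of $h$ equals $\sqrt2\,x$ with probability $q$, and $0$ otherwise. Then $D_j\in\{0,\pm x\}$, and $\rho_j=2q(1-q)$ can be any $\rho\in(0,1/2]$.

**Bivariate case.** Reversal can occur at respectable power.

**Example 4.1 (Reversal at 70% power).** Let $X_1\to X_2$ have correlation $1/\sqrt2$, with two-point shifts of size $\sqrt{10}$. Take $\alpha=0.05/6$, the level that [17] uses for six variables; four isolated variables may be added without effect. Then $c\approx2.638$, $\beta(\sqrt{10})\approx0.700$ and $\beta(\sqrt5)\approx0.344$.

Put $b=\beta-\alpha$. The reversed graph $G$ sees the shifts $(D_1\pm D_2)/\sqrt2$, so
$$R(G^*)-2\alpha=2\rho\,b(\sqrt{10})>2\rho\cdot0.69,$$
$$R(G)-2\alpha=2\rho\Big[(1-\rho)\,2b(\sqrt5)+\rho\,\tfrac12b(\sqrt{20})\Big]<2\rho\cdot0.68 .$$
The hard score therefore converges to $X_2\to X_1$ for every $\rho\in(0,1/2]$. The oracle succeeds, because $\rho_j^G=\rho(2-\tfrac32\rho)>\rho$.

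**Multivariate case.** For weak shifts, the reversal occurs in every graph and whatever the shape of the shifts.

**Theorem 4.2 (Critical level of the hard score).** *Consider a scalar model, and let $\alpha^*=2\Phi(-\sqrt3)\approx0.083$.*

*(i) Suppose $\alpha<\alpha^*$, all $\rho_j<1/3$, and $\mathbb E\|h\|^4<\infty$. If $h$ is replaced by $\tau h$, the hard score is reversed for all sufficiently small $\tau>0$.*

*(ii) Suppose $\alpha\ge\alpha^*$ and each coordinate of $h$ is a scale mixture of centered Gaussians, with variance zero allowed. Then the hard score is consistent.*

*Proof sketch.* By (2.1), terms of second order in $\tau$ are the same for all graphs. The fourth-order term is a positive multiple of $c^2-3$ times a sum of fourth moments, and sparsity makes this sum largest at $G^*$. In (ii), the power is a concave function of the variance of the shift, and a wrong graph averages the variances. Full proofs are in Appx. A. ∎

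Shifts which are zero with high probability and centered Gaussian otherwise satisfy the distributional conditions of both parts. For them, the hard score is consistent at every signal strength if and only if $\alpha\ge\alpha^*$.

## 5 The reach of the soft score

**One-parameter mechanisms.** A guarantee for arbitrary shifts must handle simultaneous changes, which can cancel in a wrong factorization. The next inequality says that cancellation does not outweigh spreading when changes are sparse enough.

**Lemma 5.1 (Mixing sparse variables).** *Let $D_1,\dots,D_d$ be independent symmetric real random variables with $\Pr[D_i\ne0]\le1/3$, and let $\sum_ia_i^2=1$. Then*
$$\mathbb E\,e^{-(\sum_ia_iD_i)^2}\le\sum_ia_i^2\,\mathbb E\,e^{-D_i^2}.$$
*The inequality is strict if $0<|a_i|<1$ and $\Pr[D_i\ne0]>0$ for some $i$.*

*Proof sketch.* The characteristic function of each $D_i$ is a mixture of dilates of $\varphi(t)=(2+\cos t)/3$. Convexity reduces the claim to the fact that $\int_0^T\varphi(t/\sqrt s)^s\,dt$ decreases in $s$ for every $T$. ∎

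For $0<r<2$, the function $|x|^r$ is a positive mixture of the functions $1-e^{-sx^2}$. The lemma therefore also gives $\mathbb E|\sum_ia_iD_i|^r\ge\sum_ia_i^2\,\mathbb E|D_i|^r$ for all such $r$. Havrilla and Tkocz [9, Thm. 4 and Remark 12] obtain this for i.i.d. variables at $r=1$ and $r\approx1.847$, under the weaker condition $\Pr[D_i\ne0]\le1/2$.

**Theorem 5.2 (The soft score is optimal among additive scores).**

*(i) In a scalar model with all $\rho_j\le1/3$, the soft score is consistent. More precisely, $\delta:=\min_{G\ne G^*}R(G)-R(G^*)$ is positive, and*
$$\Pr[G^*\text{ is the unique minimizer}]\ge1-|\mathcal G|\exp\!\big(-\lfloor n/2\rfloor\,\delta^2/(2d^2)\big).$$

*(ii) For every $\bar\rho>1/3$, every nontrivial additive score is reversed in some bivariate model of shifted intercepts with $\rho_1,\rho_2\le\bar\rho$.*

*Proof sketch.* The expected $p$-value at shift $x$ is a positive mixture of the functions $e^{-sx^2}$, so (i) follows by applying Lemma 5.1 to each row of $O^G$. For (ii), let $l\ge2$ be the order of the first nonlinear Taylor term of $f_1$. For small two-point shifts and weak correlation, the score's preference changes sign at $\rho=1/(2l-1)\le1/3$. ∎

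Part (i) requires no lower bound on the size of the shifts. The individual tests may have power arbitrarily close to their level.

**Multi-parameter mechanisms.** With several parameters per mechanism, a wrong graph can move a shift into a test with different degrees of freedom. It can also nearly merge the shifts of two mechanisms into one test. No recalibration of the individual tests removes both problems.

**Theorem 5.3 (No additive score suffices in general).** *Consider the local shift model of the bivariate Gaussian family, with all five parameters free. For every nontrivial additive score and every $\bar\rho>0$, there are a nonzero baseline correlation and bounded shifts with $\rho_1,\rho_2\le\bar\rho$ for which the score is reversed.*

*Proof sketch.* Suppose the score is never reversed. Moving a shift between tests forces $f_2$ and $f_3$ to agree up to a constant. Splitting a shift forces subadditivity, and merging two shifts forces superadditivity. The functions are then affine, and the score is trivial. ∎

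## 6 Causal discovery via the Nearest Environment Score (NES)

**The NES estimator.** The pairwise $p$-values do contain the necessary information. To extract it, we compare each environment only with its best match, separately for each conditional:
$$\mathrm{NES}(G)=\sum_{j=1}^d\sum_{e=1}^n\log\min_{e'\ne e}\big(1-p_j^{ee'}(G)\big).$$
This replaces the inner sum of the soft score by $\log\min$. The score is decomposable and requires no further tests. It has no level, bandwidth or correction for degrees of freedom.

**The NES estimand.** Let $Y$ have the law of $Y^e$. Let $I(G)$ be the Kullback–Leibler divergence between the joint law of $(\Pi_1^GY,\dots,\Pi_d^GY)$ and the product of its marginals.

**Theorem 6.1 (Limit of the NES).** *In any local shift model, under Asm. 2.2 alone,*
$$\tfrac1n\big(\mathrm{NES}(G)-\mathrm{NES}(G^*)\big)\longrightarrow I(G)\quad\text{in }L^1.$$
*Moreover, $I(G)=0$ if and only if $\Pi_1^Gh,\dots,\Pi_d^Gh$ are independent.*

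*Proof sketch.* For nearby environments, $1-p$ is asymptotically proportional to the volume of a ball in $H_j^G$. Each local score is thus a nearest-neighbor entropy estimate. The constants cancel because $\sum_jk_j^G$ does not depend on $G$. ∎

**Corollary 6.2 (Consistency of the NES).** *Under Asms. 2.2 and 2.3, the NES is consistent in every local shift model.*

*Proof.* Suppose $I(G)=0$ for some $G\ne G^*$. Then $D$ has independent components in both decompositions, so
$$\prod_j(1-\rho_j^G)=\Pr[D=0]=\prod_j(1-\rho_j)>0.$$
This contradicts Asm. 2.3. Hence $I(G)>0$ for each of the finitely many $G\ne G^*$. ∎

The NES also works without Asm. 2.3 whenever independence of shifts identifies the graph. Indeed, if $I(G)=0$, the same law of the data arises from independent shifts of the mechanisms of $G$.

## 7 Discussion

**Undetected shifts.** Perry et al. observe that missing small changes can help, by making dense shifts look sparse. The same effect can make a wrong factorization look sparse. A Bonferroni correction moves the level further below $\alpha^*$, so controlling false positives conflicts with ranking graphs correctly when shifts are weak.

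**Limitations.** Our theorems concern parametric chi-square tests and do not cover the kernel tests also used in [17]. For fully varying mechanisms, Defn. 2.1 is a limit. The expectations of the hard and soft scores converge in this limit, so our strict inequalities for them persist at every sufficiently large fixed $m$. For the NES, that limit must be taken before $n\to\infty$. We give no rate for the NES and report no simulations. Like other nearest-neighbor methods, it may need many environments when mechanisms have many parameters.

**Outlook and conclusion.** Many weak comparisons can replace the oracle, provided they are combined suitably. Counting rejections can converge to the wrong graph. Adding $p$-values is the most tolerant additive rule for one-parameter mechanisms, and general mechanisms require a non-additive rule. Finding such a rule for kernel tests is a natural next step.

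## References

[1] J.-F. Cardoso. Blind signal separation: statistical principles. *Proc. IEEE* 86, 1998.

[2] P. Comon. Independent component analysis, a new concept? *Signal Processing* 36, 1994.

[3] E. S. Edgington. An additive method for combining probability values from independent experiments. *J. Psychology* 80, 1972.

[4] A. Eskenazis, P. Nayar, T. Tkocz. Gaussian mixtures: entropy and geometric inequalities. *Ann. Probab.* 46, 2018.

[5] A. Garg, M. Stettler, A. Schein, J. von Kügelgen. Discrete causal representations from heterogeneous domains: a Bayesian approach with social survey applications. arXiv:2606.06288, 2026.

[6] A. Ghassami, N. Kiyavash, B. Huang, K. Zhang. Multi-domain causal structure learning in linear systems. *NeurIPS*, 2018.

[7] S. Guo, V. Tóth, B. Schölkopf, F. Huszár. Causal de Finetti: on the identification of invariant causal structure in exchangeable data. *NeurIPS*, 2023.

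[8] U. Haagerup. The best constants in the Khintchine inequality. *Studia Math.* 70, 1981.

[9] A. Havrilla, T. Tkocz. Sharp Khinchin-type inequalities for symmetric discrete uniform random variables. arXiv:1912.13345.

[10] L. V. Hedges, I. Olkin. Vote-counting methods in research synthesis. *Psychological Bulletin* 88, 1980.

[11] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA* 58, 1963.

[12] B. Huang et al. Causal discovery from heterogeneous/nonstationary data. *JMLR* 21, 2020.

[13] L. F. Kozachenko, N. N. Leonenko. Sample estimate of the entropy of a random vector. *Problems of Information Transmission* 23, 1987.

[14] S. Mameche, D. Kaltenpoth, J. Vreeken. Learning causal models under independent changes. *NeurIPS*, 2023.

[15] S. Mameche, J. Vreeken, D. Kaltenpoth. Identifying confounding from causal mechanism shifts. *AISTATS*, 2024.

[16] P. Nanavati, J. Vreeken, D. Kaltenpoth. Identifying structural biases from causal mechanism shifts. arXiv:2606.18834, 2026.

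[17] R. Perry, J. von Kügelgen, B. Schölkopf. Causal discovery in heterogeneous environments under the sparse mechanism shift hypothesis. *NeurIPS*, 2022.

[18] B. Schölkopf et al. Toward causal representation learning. *Proc. IEEE* 109, 2021.

[19] S. Shimizu, P. O. Hoyer, A. Hyvärinen, A. Kerminen. A linear non-Gaussian acyclic model for causal discovery. *JMLR* 7, 2006.

[20] A. W. van der Vaart. *Asymptotic Statistics.* Cambridge University Press, 1998.

## Appendix A: Full proofs

We first record the properties of $f_k$ that we need.

**Lemma A.1.** *The function $f_k$ extends to an entire function and grows at most linearly on $[0,\infty)$. If $\psi_k$ is bounded, then $f_k''$ is bounded on $[0,\infty)$. If $f_k$ is affine, then $\psi_k$ is almost everywhere affine with the same slope.*

*Proof.* The Poisson representation of the noncentral chi-square law gives
$$f_k(\lambda)=e^{-\lambda/2}\sum_{l\ge0}\frac{(\lambda/2)^l}{l!}\,c_l,\qquad c_l=\mathbb E\,\psi_k(\chi^2_{k+2l})=O(l+1).$$
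This proves the first claim. The same formula holds for $f_k''$ with $c_l$ replaced by $(c_{l+2}-2c_{l+1}+c_l)/4$, which proves the second.

If $f_k(\lambda)=a\lambda+b$, subtract $a(t-k)+b$ from $\psi_k$ to reduce to $f_k=0$. Then every $c_l$ is zero, so all moments of $\psi_k(t)t^{k/2-1}e^{-t/2}$ on $(0,\infty)$ vanish. The Fourier transform of this function is analytic in a strip and has zero Taylor series at the origin. Hence $\psi_k=0$ almost everywhere. ∎

In a scalar model, we fix $G\ne G^*$ and write $O=O^G$ and $f=f_1$, so that $R(G)=\sum_j\mathbb Ef((OD)_j^2)$. The $D_i$ are independent and symmetric. The matrix $(O_{ji}^2)$ is doubly stochastic and has an entry strictly between $0$ and $1$. We write $f(\lambda)=\sum_lb_l\lambda^l$ and
$$\Delta_l=\sum_j\mathbb E(OD)_j^{2l}-\sum_j\mathbb ED_j^{2l}.$$
Note that $\Delta_0=\Delta_1=0$.

### A.1 Proof of Theorem 4.2

**(i)** Here $f(x^2)=\beta(x)$. Expanding at $x=0$ gives
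$$b_2=\frac{\phi'''(-c)}{12}=\frac{c(c^2-3)\phi(c)}{12},$$
which is positive because $\alpha<\alpha^*$. Since $f''$ is bounded and $D$ has finite fourth moments, Taylor's theorem and dominated convergence give, for the shifts $\tau h$,
$$R(G)-R(G^*)=b_2\Delta_2\,\tau^4+o(\tau^4).$$
Here $\Delta_2$ refers to the unscaled shifts.

Let $v_i=\mathbb ED_i^2>0$ and $\kappa_i=\mathbb ED_i^4-3v_i^2$. By Cauchy–Schwarz, $v_i^2\le\rho_i\,\mathbb ED_i^4$, so $\kappa_i>0$. Therefore
$$\sum_j\mathbb E(OD)_j^4=3\sum_j\Big(\sum_iO_{ji}^2v_i\Big)^2+\sum_i\kappa_i\sum_jO_{ji}^4<3\sum_iv_i^2+\sum_i\kappa_i=\sum_i\mathbb ED_i^4.$$
For the first term we used Jensen's inequality. For the second we used $\sum_jO_{ji}^4\le1$, which is strict for some $i$.

Thus $\Delta_2<0$. Since $\mathcal G$ is finite, $R(G)<R(G^*)$ holds for all $G\ne G^*$ once $\tau$ is small. Now apply (2.2).

**(ii)** We may write $D_i=\sqrt{V_i}\,\eta_i$, where the $V_i\ge0$ and the standard normal $\eta_i$ are all independent. Given $V$, the $j$th test under $G$ rejects with probability $B(\sum_iO_{ji}^2V_i)$, where $B(v)=2\Phi(-c/\sqrt{1+v})$. We have $B'>0$ and
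$$\frac{B''(v)}{B'(v)}=\frac{c^2-3(1+v)}{2(1+v)^2}.$$
As $c^2\le3$, the function $B$ is strictly concave on $[0,\infty)$. Hence
$$\sum_jB\Big(\sum_iO_{ji}^2V_i\Big)\ge\sum_iB(V_i).$$
Some row of $O$ has nonzero entries in two columns $i\ne i'$. The inequality is strict on the event $V_i>0=V_{i'}$, which has probability $\rho_i(1-\rho_{i'})>0$. Thus $R(G)>R(G^*)$. ∎

### A.2 Proof of Lemma 5.1

**Lemma A.2.** *Let $\varphi(t)=(2+\cos t)/3$. For every $T>0$, the function $J(s)=\int_0^T\varphi(t/\sqrt s)^s\,dt$ is strictly decreasing on $(0,\infty)$.*

*Proof.* Put $L=-\log\varphi$ and $Q(u)=uL'(u)-2L(u)$. Differentiating and then substituting $u=t/\sqrt s$ gives
$$J'(s)=\frac{\sqrt s}2\int_0^{T/\sqrt s}\varphi(u)^sQ(u)\,du.$$
The function $Q$ is even, $Q(0)=Q'(0)=0$, and
$$Q''(u)=uL'''(u)=-\frac{2u\sin u\,(1-\cos u)}{(2+\cos u)^3}<0\qquad(0<u<\pi).$$
Hence $Q(u)<0$ for $0<|u|\le\pi$.

Split the integral at the odd multiples of $\pi$. The first piece is negative. Every other piece is an integral over $[(2l-1)\pi,z]$ with $l\ge1$ and $z\le(2l+1)\pi$. Periodicity of $L$ gives $Q(u)=Q(u-2\pi l)+2\pi lL'(u)$, so that piece equals
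$$\int_{(2l-1)\pi}^z\varphi(u)^sQ(u-2\pi l)\,du-\frac{2\pi l}s\big(\varphi(z)^s-3^{-s}\big).$$
This is nonpositive, because $|u-2\pi l|\le\pi$ and $\varphi\ge1/3$. Thus $J'(s)<0$. ∎

*Proof of Lemma 5.1.* Discard the indices with $a_i=0$, and put $s_i=a_i^{-2}\ge1$. Since $\Pr[D_i=0]\ge2/3$, the measure $3\,\mathrm{Law}(|D_i|)-2\delta_0$ is a probability law. Let $A_i$ have this law. The characteristic function of $D_i$ is then
$$\varphi_i(t)=\mathbb E\cos(tD_i)=\mathbb E\,\varphi(A_it)>0.$$
Let $\zeta\sim\mathcal N(0,2)$ be independent of everything else, so that $e^{-x^2}=\mathbb E\cos(\zeta x)$. The weighted AM–GM inequality and Jensen's inequality give
$$\mathbb E\,e^{-(\sum_ia_iD_i)^2}=\mathbb E\prod_i\varphi_i(a_i\zeta)\le\sum_ia_i^2\,\mathbb E\big[\varphi_i(\zeta/\sqrt{s_i})^{s_i}\big]\le\sum_ia_i^2\,\mathbb E\big[\varphi(A_i\zeta/\sqrt{s_i})^{s_i}\big].$$

Given a positive value of $A_i$, the variable $|A_i\zeta|$ has a decreasing density on $(0,\infty)$. Its law is therefore a mixture of uniform laws on intervals $[0,T]$. Lemma A.2 yields
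$$\mathbb E\big[\varphi(A_i\zeta/\sqrt{s_i})^{s_i}\big]\le\mathbb E\,\varphi(A_i\zeta)=\mathbb E\,e^{-D_i^2},$$
where the event $A_i=0$ contributes equally to both sides. This inequality is strict if $s_i>1$ and $\Pr[A_i>0]>0$. ∎

### A.3 Proof of Theorem 5.2

**(i)** For the soft score, $f(x^2)=\Pr[|\xi'|<|x+\xi|]$ with independent standard normal $\xi,\xi'$. Take $x\ge0$ and put $y=x/\sqrt2$. The event says that the independent variables $y+(\xi\pm\xi')/\sqrt2$ have the same sign. Hence
$$f(x^2)=\Phi(y)^2+\Phi(-y)^2=\tfrac12+\tfrac12\big(2\Phi(y)-1\big)^2.$$
The last square is the standard Gaussian measure of $[-y,y]^2$. Computing it in polar coordinates gives
$$f(x^2)=1-\frac2\pi\int_0^{\pi/4}\exp\!\Big(-\frac{x^2}{4\cos^2\omega}\Big)\,d\omega.$$
Apply Lemma 5.1 to the variables $D_i/(2\cos\omega)$ and to row $j$ of $O$, and integrate over $\omega$. This gives
$$\mathbb Ef\big((OD)_j^2\big)\ge\sum_iO_{ji}^2\,\mathbb Ef(D_i^2),$$
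with strict inequality for at least one $j$. Summing over $j$ gives $R(G)>R(G^*)$.

Finally, $\binom n2^{-1}(S(G)-S(G^*))$ is a U-statistic of order two, with kernel in $[-d,d]$ and mean at least $\delta$. By Hoeffding's inequality for U-statistics [11], it is nonpositive with probability at most $\exp(-2\lfloor n/2\rfloor\delta^2/(2d)^2)$. A union bound over $G$ completes the proof.

**(ii)** By Lemma A.1, there is a least $l\ge2$ with $b_l\ne0$. Take correlation $\sin\theta$ with $0<\theta<\pi/4$, and two-point shifts of size $x$ with $\rho_1=\rho_2=\rho\le1/2$. No cancellation is possible, so $\rho_j^G=1-(1-\rho)^2$ and Asm. 2.3 holds.

Odd moments of the $D_i$ vanish. As $\theta\to0$, the binomial theorem therefore gives, for $j=1,2$,
$$x^{-2l}\,\mathbb E(OD)_j^{2l}=\rho(1-l\theta^2)+\binom{2l}2\rho^2\theta^2+O(\theta^4).$$
Hence $\Delta_l=Kx^{2l}$, where $K$ does not depend on $x$ and
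$$K=2l\rho\big((2l-1)\rho-1\big)\theta^2+O(\theta^4).$$
If $b_l>0$, choose $\rho<1/(2l-1)$. If $b_l<0$, choose $1/3<\rho\le\min(\bar\rho,1/2)$. In either case $\rho\le\bar\rho$, and we can fix a small $\theta>0$ with $b_lK<0$. Then
$$R(G)-R(G^*)=b_lKx^{2l}+O(x^{2l+2})<0$$
for all small $x>0$. ∎

### A.4 Proof of Theorem 5.3

At the baseline, write $X_1=U$ and $X_2=U\sin\theta+V\cos\theta$, with independent standard normal $U,V$ and $0<\theta<\pi/2$. The space $H$ consists of the centered polynomials of degree at most two in $(U,V)$, with the $L^2$ inner product. For the true graph $X_1\to X_2$ and the reversed graph $G$,
$$H_1=\operatorname{span}\{U,U^2-1\},\quad H_2=H_1^\perp,\qquad H_2^G=\operatorname{span}\{X_2,X_2^2-1\},\quad H_1^G=(H_2^G)^\perp.$$
The projections are continuous in $\theta$, including at $\theta=0$. At $\theta=0$, the orthonormal vectors $U$, $V$ and $UV$ satisfy
$$U\in H_1\cap H_1^G,\qquad V\in H_2\cap H_2^G,\qquad UV\in H_2\cap H_1^G.$$
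They represent shifts of the cause's mean, the effect's intercept and the slope.

Fix $q\in(0,1)$ with $2q\le\bar\rho$. For $\lambda,\mu,\nu\ge0$ and $\varepsilon>0$, let
$$h=B_1\big(\sqrt{2\lambda}\,U+\varepsilon\eta_1\big)+B_2\big(\sqrt{2\mu}\,V+\sqrt{2\nu}\,UV+\varepsilon\eta_2\big).$$
Here $B_i$ is Bernoulli$(q)$, $\eta_i$ is uniform on the unit ball of $H_i$, and all four are independent. Then $\rho_i=1-(1-q)^2\le\bar\rho$. For $0<\theta<\pi/2$, neither projection $\Pi_j^G$ annihilates $U$ or $V$, so neither annihilates $H_1$ or $H_2$. Hence $\rho_j^G=1-(1-q)^4$, and Asm. 2.3 holds.

Suppose the score is reversed in none of these models. By (2.2), $R(G)\ge R(G^*)$ in all of them. Each graph has one block of dimension two and one of dimension three, so we may subtract constants and assume $f_2(0)=f_3(0)=0$.

Put $w=2q(1-q)$. Let $\varepsilon,\theta\to0$, use bounded convergence, and divide by $w$. This gives
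$$f_2(\mu)+(1-w)\big[f_3(\lambda)+f_3(\nu)\big]+wf_3(\lambda+\nu)\ \ge\ f_2(\lambda)+f_3(\mu+\nu)$$
for all $\lambda,\mu,\nu\ge0$. We specialize this inequality.

- Setting $\mu=\nu=0$ gives $f_3\ge f_2$, and setting $\lambda=\nu=0$ gives $f_2\ge f_3$. Write $f$ for the common function.
- Setting $\lambda=0$ gives $f(\mu)+f(\nu)\ge f(\mu+\nu)$.
- Setting $\mu=0$ gives $f(\lambda+\nu)\ge f(\lambda)+f(\nu)$.

Thus $f$ is additive and continuous, hence linear. By Lemma A.1, $\psi_2$ and $\psi_3$ are almost everywhere affine with the same slope. The score is therefore trivial, a contradiction. ∎

### A.5 Proof of Theorem 6.1

The following is a form of Kozachenko–Leonenko consistency [13]. We include a proof for Gaussian convolutions. Write $\operatorname{Ent}$ for differential entropy and $\gamma$ for Euler's constant.

**Lemma A.3.** *Let $Z^1,Z^2,\dots$ be i.i.d. copies of $Z=A+\xi$ in $\mathbb R^k$, where $\mathbb E\|A\|^2<\infty$ and $\xi$ is standard normal and independent of $A$. Put*
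$$W_e=(n-1)\min_{e'\le n,\ e'\ne e}F_k\big(\tfrac12\|Z^e-Z^{e'}\|^2\big).$$
*Then $\operatorname{Ent}(Z)$ is finite, and*
$$\frac1n\sum_{e=1}^n\log W_e\longrightarrow\operatorname{Ent}(Z)-\gamma-\frac k2\log(4\pi)\quad\text{in }L^1.$$

*Proof.* The density $g$ of $Z$ is continuous and bounded. It satisfies $g(z)\ge c_0e^{-\|z\|^2}$ for some $c_0>0$, so $\mathbb E|\log g(Z)|<\infty$.

For $u\in(0,1)$, define $r$ by $F_k(r^2/2)=u$, and let $M(z,u)=\Pr[\|Z-z\|\le r]$. Since $u=(4\pi)^{-k/2}\int_{\|v\|\le r}e^{-\|v\|^2/4}\,dv$, we have
$$M(z,u)/u\longrightarrow(4\pi)^{k/2}g(z)\qquad(u\to0). \tag{A.1}$$

*Uniform integrability.* Since $\cosh\ge1$, we have $g(z+v)+g(z-v)\ge2g(z)e^{-\|v\|^2/2}$. Integrating over $\|v\|\le r$ gives
$$M(z,u)\ge(2\pi)^{k/2}g(z)F_k(r^2)\ge g(z)\,u.$$
It follows that $\Pr[W_1>t\mid Z^1]\le e^{-g(Z^1)t}$, and hence $\Pr[g(Z^1)W_1>t]\le e^{-t}$.

In the other direction, a noncentral chi-square variable is stochastically larger than a central one. A union bound thus gives $\Pr[W_1\le t]\le t$. Together with $(\log W_1)_+\le g(Z^1)W_1+|\log g(Z^1)|$, these bounds show that $\log W_1$ is uniformly integrable as $n$ varies.

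*Asymptotic independence.* Condition on distinct values $Z^1=z_1$ and $Z^2=z_2$, and fix $t_1,t_2>0$. For large $n$, the two relevant balls are disjoint, so
$$\Pr[W_1>t_1,W_2>t_2\mid z_1,z_2]=\Big(1-M\big(z_1,\tfrac{t_1}{n-1}\big)-M\big(z_2,\tfrac{t_2}{n-1}\big)\Big)^{n-2}.$$
By (A.1) and dominated convergence, $(W_1,W_2)$ converges in law to two independent copies of
$$W=\frac{E}{(4\pi)^{k/2}g(Z)},$$
where $E$ is standard exponential and independent of $Z$.

By exchangeability, $\frac1n\sum_e\ell(W_e)\to\mathbb E\,\ell(W)$ in $L^2$ for every bounded continuous $\ell$. Apply this to truncations of the logarithm, and remove the truncation by uniform integrability. Since $\mathbb E\log E=-\gamma$, the limit $\mathbb E\log W$ is the stated one. ∎

*Proof of Theorem 6.1.* Apply Lemma A.3 to $Z^e=\Pi_j^GY^e$, and sum over $j$:
$$\tfrac1n\mathrm{NES}(G)+d\log(n-1)\longrightarrow\sum_j\operatorname{Ent}(\Pi_j^GY)-d\gamma-\tfrac12\dim H\,\log(4\pi).$$
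The vectors $\Pi_jY$ are independent, so for $G=G^*$ the entropies add up to $\operatorname{Ent}(Y)$. Subtracting leaves the limit
$$\sum_j\operatorname{Ent}(\Pi_j^GY)-\operatorname{Ent}(Y)=I(G).$$

This vanishes exactly when the $\Pi_j^GY$ are independent. The characteristic function of $Y$ is that of $h$ times $e^{-\|t\|^2/2}$. The latter factor never vanishes and factorizes over every orthogonal decomposition. Hence the $\Pi_j^GY$ are independent if and only if the $\Pi_j^Gh$ are. ∎
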